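# What One Graph Convolution Remembers of a Dynamic Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph neural controlled differential equations become maximally expressive when many linear copies are summed. This paper determines what a single copy, the graph convolution $dZ=dX\,ZW$, retains of an undirected dynamic graph $X$ on $n$ nodes. We prove that two Lipschitz graph paths give the same terminal embeddings for all weights if and only if they are joined by a Lipschitz homotopy whose partial derivatives commute. The reason is geometric: the equivalence classes form a Euclidean building, which replaces the real tree of the Hambly–Lyons theory. Every class has a unique shortest path, whose velocity is isospectral. More generally, the eigenvalues of the velocity can be prescribed freely, subject to $n$ integral constraints, and exactly one path in the class realises each prescription.

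## 1 Introduction

Dynamic graphs record how the relations in a system change over time. A model that compresses such a history into node embeddings may treat different histories as equal, whatever its weights. These identifications determine what the model can never learn.

The graph neural controlled differential equation (GN-CDE) of Qin et al. [1] drives the embeddings with an interpolated adjacency matrix $A_t$. For efficiency, its vector field is replaced by a graph convolution. The expressivity theorem of [1] takes the identity activation and sums many copies of this convolution, each with its own fusion matrices acting on the nodes. The synthetic experiments, however, use one convolution, with the matrix $A_t+\dot A_t$. This suggests a question: *which dynamic graphs does one linear graph convolution fail to tell apart?*

For an unconstrained CDE, the Hambly–Lyons theorem [4] says that only parametrisation and retracing are lost. A convolution multiplies increments as matrices rather than as tensors, so it keeps just $n^2$ numbers from each level of the signature. It plainly cannot detect the exchange of two consecutive commuting increments. We show that a continuous form of this exchange accounts for everything it loses. Our contributions are as follows.

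- We identify the classes of indistinguishable graph paths, with their length metric, with a Euclidean building (Theorem 1).
- We prove that two Lipschitz graph paths are indistinguishable exactly when a commuting homotopy joins them (Theorem 2). This fails for directed graphs.
- We prove existence and uniqueness of a path in a given class with prescribed eigenvalue curves (Theorem 3).
- We deduce that, among smooth paths with simple spectrum, the model retains only the integrals of the eigenvalue curves, and that supplying these curves restores the whole history (Theorem 4).

### 1.1 Related Works

**Neural Differential Equations.** The universality proofs in [1], [3] reconstruct the full signature. Berndt et al. [2] show that unconstrained fusion matrices break permutation equivariance, and report better results without them. To our knowledge, the histories confused by a single convolution have not been characterised.

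**Uniqueness of Signatures.** The full signature determines a path up to tree-like equivalence [4], [5], and signatures form a real tree [5], [6]. For $C^1$ paths, the equivalence can also be described by homotopies of rank at most one [7]. Growth rates of hyperbolic developments recover the length of certain paths [4], [8], and Theorem 4(i) is a matrix version of that idea. Medwed [9] recently recovered the length of every reduced rectifiable path from its full signature. Here only one matrix development, at all scales, is available.

**Inverse Monodromy Problems.** Potapov [10] represented entire inner matrix functions as multiplicative integrals. The description of $\mathcal G$ as a set of signatures, and Lemma A.2, are forms of his theory. The representation is usually not unique. The Brodskii–Kisilevskii uniqueness theorem [11] corresponds to the spectrum $(c,0,\dots,0)$ in Theorem 3, so the case $n=2$ is essentially classical. Arov and Dym [12] parametrise solutions by chains of inner functions. Malamud [13] proves uniqueness for first-order systems that, in our setting, have constant spectrum and an absolutely continuous eigenbasis. Theorem 3 gives existence and uniqueness for measurable eigenvalue curves, in every dimension, with no regularity of the eigenbasis.

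**Loop Groups and Integrable Systems.** Based polynomial unitary loops correspond to lattices, and hence to the vertices of a discrete building [14], [15]. Theorem 1 is a continuous and metric counterpart. Smooth commuting homotopies solve a zero-curvature equation of $N$-wave type [16], and it is classical that zero curvature preserves monodromy. The main assertion of Theorem 2 is the converse.

### 1.2 Paper organization and notations

Section 2 states the classical results that we use. Section 3 presents the theorems and their consequences, Section 4 gives exact examples, and Section 5 concludes. The appendices contain the complete proofs of Theorems 1–4.

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Put $\mathcal C=\{u\in\mathbb R^n:u_1\ge\dots\ge u_n\}$, and let $\operatorname{spec}B\in\mathcal C$ list the eigenvalues of $B\in\mathbb S$.

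Let $S_k(u)=u_1+\dots+u_k$. For $u,v\in\mathcal C$, the majorisation $u\prec v$ means that $S_k(u)\le S_k(v)$ for all $k$, with equality for $k=n$. This is a closed partial order, and it implies $|u|\le|v|$.

The matrix of $k\times k$ minors of $B$ is $\Lambda^kB$, and $B^{[k]}=\frac{d}{d\epsilon}\Lambda^k(I+\epsilon B)|_{\epsilon=0}$. For $B\in\mathbb S$, the matrix $B^{[k]}$ is symmetric, and its eigenvalues are the sums of $k$ entries of $\operatorname{spec}B$ with distinct indices.

## 2 Preliminary

### 2.1 Hardy Spaces

Let $H^\infty$ and $H^2$ be the Hardy spaces of the half-plane $\mathbb H=\{\operatorname{Re}\lambda>0\}$.

**Mean type.** For $0\ne f\in H^\infty$, set
$$h(f)=\limsup_{x\to+\infty}x^{-1}\log|f(x)|.\tag{1}$$
By Nevanlinna's factorisation [17, Theorems 9 and 10], $h(f)$ is finite, $e^{-h(f)\lambda}f\in H^\infty$, and $h(fg)=h(f)+h(g)$.

Let $K$ be the field of quotients of those functions in $H^\infty$ that are real on $(0,\infty)$. Put $h(f/g)=h(f)-h(g)$ and $h(0)=-\infty$. Formula (1) remains valid for holomorphic elements of $K$ [17]. Since $h(f+g)\le\max(h(f),h(g))$ and $h(e^{a\lambda})=a$, the function $-h$ is a valuation on $K$ with value group $\mathbb R$. Write
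$$\mathcal O=\{f\in K:h(f)\le0\},\qquad\Gamma=GL_n(\mathcal O).$$
For a matrix over $K$, let $h$ denote the maximum over its entries. It is unchanged by multiplication by invertible matrices over $\mathcal O$.

**The Beurling–Lax theorem** [18]. A nonzero closed subspace of $H^2(\mathbb C^n)$ that is invariant under multiplication by $H^\infty$ has the form $\Theta H^2(\mathbb C^m)$ with $m\le n$. Here $\Theta$ is holomorphic and contractive, has isometric boundary values almost everywhere, and is unique up to a constant unitary right factor.

### 2.2 Euclidean Buildings

Put $D(u)=\operatorname{diag}(e^{u_1\lambda},e^{u_2\lambda},\dots)$. Pivoting on entries of largest $h$ brings any $n\times m$ matrix over $K$ of rank $m$ to the Smith form
$$U\begin{pmatrix}D(\gamma)\\0\end{pmatrix}V,\qquad U\in\Gamma,\quad V\in GL_m(\mathcal O),\quad\gamma_1\ge\dots\ge\gamma_m.$$
For $g\in GL_n(K)$, denote $\gamma$ by $\delta(g)$. Then
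$$S_k(\delta(g))=h(\Lambda^kg),\qquad\delta(gg')\prec\delta(g)+\delta(g'),\qquad|\delta(g^{-1})|=|\delta(g)|.\tag{2}$$

The cosets $\Gamma g$ correspond to the diagonalisable ultrametric norms $v\mapsto e^{h(gv)}$ on $K^n$. Let $\mathcal B$ be the set of these cosets, with
$$\rho(\Gamma g,\Gamma g')=|\delta(g'g^{-1})|.$$
Then $(\mathcal B,\rho)$ is the Euclidean building of $GL_n(K)$, the product of a line and a building of type $\tilde A_{n-1}$, and it is CAT(0) [19]. This does not require $K$ to be complete or discretely valued. We use only the following consequence [20, Chapters II.1–II.2]. Any two points are joined by a unique geodesic, and constant-speed geodesics $c,c':[0,1]\to\mathcal B$ satisfy
$$\rho(c_s,c'_s)\le(1-s)\rho(c_0,c'_0)+s\rho(c_1,c'_1).\tag{3}$$

## 3 Methodology

### 3.1 Problem Setup

A *graph path* is a Lipschitz map $X:[0,1]\to\mathbb S$ with $X_0=0$. Its length is $\ell(X)=\int_0^1|\dot X_t|\,dt$. Signed weights and self-loops are allowed. We study the terminal state of
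$$Z_t=Z_0+\int_0^t dX_s\,Z_sW,\qquad Z_0\in\mathbb R^{n\times d},\quad W\in\mathbb R^{d\times d}.\tag{4}$$
The choice $X_t=A_t-A_0$ gives one copy from the expressivity proof of [1], with identity fusion. The choice $\dot X=A+\dot A$ gives the implemented model with identity activation. More generally, $L$ linear layers with a symmetric propagation matrix $\tilde A$ correspond to $\dot X=\tilde A^L$.

For $\lambda\in\mathbb C$, let $M^X_t(\lambda)$ solve
$$\dot M_t=\lambda\dot X_tM_t,\qquad M_0=I.\tag{5}$$
We call the entire function $M^X=M^X_1=\sum_k\lambda^kM^{(k)}$ the *convolution signature* of $X$, or simply its signature. Picard iteration gives
$$Z_1=\sum_{k\ge0}M^{(k)}Z_0W^k.\tag{6}$$

**Definition.** A *commuting homotopy* from $X$ to $Y$ is a Lipschitz map $\Phi:[0,1]^2\to\mathbb S$ such that $\Phi(0,\cdot)=X$, $\Phi(1,\cdot)=Y$, the endpoints $\Phi(s,0)$ and $\Phi(s,1)$ do not depend on $s$, and
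$$[\partial_s\Phi,\partial_t\Phi]=0\quad\text{almost everywhere.}$$

### 3.2 A Uniqueness Theorem for Graph Convolutions

Let $\mathcal G$ consist of the entire $n\times n$ matrix functions $M$ with real Taylor coefficients such that, for some $c\ge0$,
$$M(0)=I,\qquad M(-\lambda)^\top M(\lambda)=I,\qquad\|M(\lambda)\|\le e^{c|\operatorname{Re}\lambda|}.$$
The middle condition says that $M$ is unitary on the imaginary axis. The set $\mathcal G$ is a subgroup of $GL_n(K)$.

**Theorem 1.** *The map $M\mapsto\Gamma M$ is a bijection from $\mathcal G$ to $\mathcal B$. Under this identification, $X\mapsto(M^X_t)_{t\in[0,1]}$ is a length-preserving bijection from graph paths to Lipschitz curves in $\mathcal B$ starting at $I$. In particular, $\mathcal G$ is the set of convolution signatures, and $\rho(M,N)$ is the least length of a graph path with signature $NM^{-1}$.*

*Proof overview.* The Beurling–Lax theorem selects one element of $\mathcal G$ in each coset. The metric statements follow from the two-sided estimate
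$$\operatorname{spec}(X_t-X_s)\ \prec\ \delta\big(M^X_t(M^X_s)^{-1}\big)\ \prec\ \int_s^t\operatorname{spec}\dot X_\tau\,d\tau,\qquad s\le t.\tag{7}$$
Both steps are proved in Appendix A.

**Theorem 2.** *For graph paths $X$ and $Y$, the following are equivalent.*

*(a) Equation (4) gives the same $Z_1$ for $X$ and $Y$, for all $d$, $Z_0$ and $W$.*

*(b) $M^X=M^Y$.*

*(c) There is a commuting homotopy $\Phi$ from $X$ to $Y$.*

*The homotopy can be chosen so that $\ell(\Phi(s,\cdot))\le(1-s)\ell(X)+s\ell(Y)$.*

*Proof overview.* We join $M^X_t$ to $M^Y_t$ by a geodesic for every $t$ and project the resulting disc to $\mathbb S$. Equality of mixed partial derivatives then forces commutation. Appendix B gives the full proof.

### 3.3 Prescribing the Spectrum

By (7), $\delta(M^X)\prec\int_0^1\operatorname{spec}\dot X_t\,dt$. Call $X$ *taut* if equality holds. The next result parametrises all taut paths with a given signature.

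**Theorem 3.** *Let $M\in\mathcal G$, and let $\mu:[0,1]\to\mathcal C$ be bounded and measurable with $\int_0^1\mu=\delta(M)$. There is exactly one graph path $Y$ with*
$$M^Y=M,\qquad\operatorname{spec}\dot Y_t=\mu(t)\ \text{ for almost every }t.$$
*The choice $\mu\equiv\delta(M)$ gives the shortest path with signature $M$, which is unique up to reparametrisation.*

*Proof overview.* Write $M=UD(\delta(M))V$. The required path corresponds to the curve $\Gamma D(\int_0^t\mu)V$. Uniqueness comes from the equality case of the majorisation in (2). See Appendix C.

**Theorem 4.** *Let $X$ be a $C^1$ graph path and put $\mu=\operatorname{spec}\dot X$.*

*(i) If each gap $\mu_k-\mu_{k+1}$ is either everywhere positive or identically zero, then $X$ is taut.*

*(ii) Suppose that $X$ is smooth and all gaps are positive. Let $\phi\in C_c^\infty((0,1);\mathbb R^n)$. For small $|s|$, the path $X^s$ with signature $M^X$ and spectrum $\mu+s\dot\phi$ is smooth jointly in $(s,t)$, and it agrees with $X$ near $t=0$ and $t=1$.*

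*Proof overview.* Part (i) is an invariant cone estimate. Part (ii) uses the classical $N$-wave equations and the uniqueness in Theorem 3. See Appendix D.

### 3.4 Properties

*What is lost.* Matrices with a repeated eigenvalue have codimension two in $\mathbb S$, so Theorem 4(i) applies to an open dense set of $C^1$ paths. Such a path is determined, among all graph paths, by its signature and its eigenvalue curves. These two pieces of data are independent, apart from the $n$ equations $\int\mu=\delta(M)$.

*Reduced length.* For the same paths, the shortest equivalent path has length $|\int\mu|$, whereas $\ell(X)=\int|\mu|$. Hence $X$ is shortest exactly when $\mu(t)$ stays on one ray.

*Node readouts.* Predictions in [1] are read from individual rows of $Z$. These rows can be characterised as well.

**Corollary 5.** *Row $v$ of $Z_1$ is the same for $X$ and $Y$, for all $d$, $Z_0$ and $W$, if and only if $X$ has a commuting homotopy to $Y$ followed by a graph path whose $v$-th row and column vanish.*

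*Proof.* Put $N=M^X(M^Y)^{-1}$. By (6), the first condition says that $e_v^\top N=e_v^\top$. Since $N(\lambda)N(-\lambda)^\top=I$, this implies $Ne_v=e_v$. Thus $N=1\oplus N'$, and by Theorem 1 in dimension $n-1$, $N$ is the signature of a path that does not touch $v$. Appending this path to $Y$ gives the signature $NM^Y=M^X$, and Theorem 2 applies. Conversely, neither a commuting homotopy nor such an appended path changes row $v$. ∎

### 3.5 Comparison to Alternative Models

**Neural CDE.** The classes of an unconstrained CDE form a tree [6], which contains no flat of dimension two. Those of (4) form a building, in which any two points lie in a common $n$-dimensional flat $\{\Gamma D(u)V:u\in\mathbb R^n\}$. The freedom to move within this flat produces the $n$ free functions in Theorem 3.

**Directed graphs.** Equation (5) and commuting homotopies also make sense for nonsymmetric matrices.

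**Proposition 6.** *Some piecewise linear path in $\mathbb R^{2\times2}$ has signature $I$ but has no commuting homotopy in $\mathbb R^{2\times2}$ to the constant path.*

*Proof.* Let $P=\operatorname{diag}(1,-1)$ and $Q=e_1e_2^\top$. Take a nontrivial word $w$ in the second derived subgroup of the free group on two letters. Let $X$ have increments $\pm P,\pm Q$, ordered so that $M^X=w(e^{\lambda P},e^{\lambda Q})$. Invertible upper triangular $2\times2$ matrices form a metabelian group, so $M^X=I$.

Choose a linear map $T:\mathbb R^{2\times2}\to\mathbb S$ with $T(I)=0$, $T(P)=P$ and $T(Q)=Q+Q^\top$. Commuting $2\times2$ matrices have linearly dependent traceless parts, so $T$ preserves commutation. A commuting homotopy from $X$ to the constant path would therefore give $w(e^{\lambda P},e^{\lambda(Q+Q^\top)})=I$, by Theorem 2. These two hyperbolic matrices share no eigenvector. By the ping-pong lemma they generate a free group of rank two for large real $\lambda$, a contradiction. ∎

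### 3.6 Applications

**Bipartite graphs.** For user–item networks, no self-loops are needed. Let $\Sigma$ be the diagonal sign matrix of a bipartition, so that $X$ is bipartite when $\Sigma X\Sigma=-X$. The map $X\mapsto-\Sigma X\Sigma$ preserves length and induces the automorphism $M(\lambda)\mapsto\Sigma M(-\lambda)\Sigma$ of $\mathcal G$. By Theorem 1 this is an isometry, so it fixes every geodesic between fixed points. At a fixed point, $M'(0)$ is bipartite. Hence, for bipartite inputs, the shortest representative and the homotopy constructed in Appendix B are bipartite throughout.

**Heat diffusion.** Consider $\dot x=-\kappa L_tx$, where $L_t$ is the Laplacian of a smoothly varying complete graph with positive weights and simple spectrum. With $\dot X=L$, the propagator over $[0,1]$ is $M^X(-\kappa)$. Laplacians with all weights positive form an open set of symmetric operators on $\mathbf 1^\perp$, so Theorems 3 and 4 apply in dimension $n-1$.

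The propagators for all $\kappa>0$, together with the eigenvalue curves, therefore determine the history. The propagators alone do not. The nonzero eigenvalues can be perturbed by $s\dot\phi$, for any $\phi\in C_c^\infty((0,1);\mathbb R^{n-1})$ and small $|s|$, through smooth positively weighted histories. This changes neither the propagators nor the first and last graphs.

## 4 Examples

**Edge events.** On four nodes, insert the edges $12,34,13,24$ one at a time, with linear interpolation and $X=A-A_0$. The order $13,24,12,34$ has the same signature. Indeed, disjoint edges commute, and so do the adjacency matrices of the two perfect matchings. Yet every node meets its two neighbours in the opposite order.

**Merging and splitting communities.** Suppose that each snapshot is a disjoint union of cliques. Its normalised adjacency matrix with self-loops [21] is the orthogonal projection $P_j$ onto the vectors that are constant on each clique. If each step only merges cliques or only splits them, then $P_{j-1}$ and $P_j$ commute. For the path $X$ that linearly interpolates $P_j-P_0$, the signature telescopes:
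$$M^X=e^{\lambda(P_m-P_{m-1})}\cdots e^{\lambda(P_1-P_0)}=e^{\lambda P_m}e^{-\lambda P_0}.$$
The intermediate history is thus forgotten entirely. For instance, let the only nontrivial clique run through
$$12\to123\to13\to134\to14\to124\to12.$$
This cycle has signature $I$, although no two consecutive increments commute. Up to sign, they are rank-one projections onto lines that are neither equal nor orthogonal.

## 5 Conclusion

One linear graph convolution sees an undirected dynamic graph as a point of a Euclidean building. This identifies the histories it confuses and selects a unique history for each admissible evolution of the spectrum. The results concern the identity activation and the terminal state. Nonlinear activations, rough inputs and the correct equivalence for directed graphs are not settled here.

## Appendix A: Proof of Theorem 1

For $M\in\mathcal G$, put $\pi(M)=M'(0)$. Differentiating $M(-\lambda)^\top M(\lambda)=I$ shows that $\pi(M)\in\mathbb S$. Also $\pi(MN)=\pi(M)+\pi(N)$.

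**Lemma A.1.** *Let $M\in\mathcal G$ and $r=|\delta(M)|$. Then*
$$\operatorname{spec}\pi(M)\prec\delta(M),\qquad\|M(\lambda)\|\le e^{r|\operatorname{Re}\lambda|},\qquad\|M^{(k)}\|\le e\,r^k\quad(k\ge1).$$
*In particular, $\mathcal G\cap\Gamma=\{I\}$.*

*Proof.* Put $b=S_k(\delta(M))$. Each entry $f$ of $\Lambda^kM$ satisfies $e^{-kc\lambda}f\in H^\infty$ and $h(f)\le b$. By Section 2.1, $e^{-b\lambda}\Lambda^kM$ is bounded on $\mathbb H$. It is entire and unitary on the imaginary axis, so the Phragmén–Lindelöf principle gives
$$\|\Lambda^kM(\lambda)\|\le e^{b\operatorname{Re}\lambda}\qquad(\lambda\in\mathbb H).\tag{8}$$
Since $\Lambda^kM(x)=I+x\,\pi(M)^{[k]}+O(x^2)$, letting $x\downarrow0$ gives $S_k(\operatorname{spec}\pi(M))\le b$. For $k=n$, the same inequality for $M^{-1}$ gives equality.

Next apply (8) with $k=1$ to $M$ and $M^{-1}$, and use $M(\lambda)=(M(-\lambda)^{-1})^\top$. This gives the second estimate on all of $\mathbb C$. The third is Cauchy's estimate on $|\lambda|=1/r$, or Liouville's theorem if $r=0$. Finally, $r=0$ when $M\in\Gamma$. ∎

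**Lemma A.2.** $GL_n(K)=\Gamma\mathcal G$.

*Proof.* By inversion, it suffices to show that each $g\in GL_n(K)$ lies in $\mathcal G\Gamma$. Every scalar $f\in K^\times$ is $e^{h(f)\lambda}$ times a unit of $\mathcal O$. We may therefore clear denominators and assume that $g$ has entries in $H^\infty$. Put $a=-h(\det g)\ge0$ and
$$\mathcal S=\{f\in H^2(\mathbb C^n):\operatorname{adj}(g)f\in e^{-a\lambda}H^2(\mathbb C^n)\}.$$
This subspace is closed, is invariant under $H^\infty$, and contains $e^{-a\lambda}H^2(\mathbb C^n)$. Write $\mathcal S=\Theta H^2(\mathbb C^m)$ by the Beurling–Lax theorem. Evaluating the inclusion at points of $\mathbb H$ shows that $m=n$ and that each $\Theta(\lambda)$ is invertible. Multiplication by $e^{-a\lambda}\Theta^{-1}$ maps $H^2(\mathbb C^n)$ isometrically into itself. Hence
$$\|\Theta(\lambda)^{-1}\|\le e^{a\operatorname{Re}\lambda}\qquad(\lambda\in\mathbb H).$$

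For $\operatorname{Re}\lambda<0$, define $\Theta(\lambda)=(\Theta(-\bar\lambda)^*)^{-1}$. The two halves are bounded near the imaginary axis, and their unitary boundary values agree almost everywhere. By dominated convergence and Morera's theorem, they form an entire function. Normalise it so that $\Theta(0)=I$. The space $\mathcal S$ is invariant under $f\mapsto\overline{f(\bar\lambda)}$, so uniqueness of $\Theta$ shows that its Taylor coefficients are real. Thus $\Theta\in\mathcal G$.

Since $e^{a\lambda}\det g\in H^\infty$, the columns of $g/(1+\lambda)$ lie in $\mathcal S$. Hence $\Theta^{-1}g$ has entries in $(1+\lambda)H^2$. Functions in $H^2$ are bounded on $[1,\infty)$, so $h(\Theta^{-1}g)\le0$. The columns of $\Theta/(1+\lambda)$ also lie in $\mathcal S$, which gives $h(\operatorname{adj}(g)\Theta)\le-a$, that is, $h(g^{-1}\Theta)\le0$. Therefore $\Theta^{-1}g\in\Gamma$. ∎

These two lemmas show that $\mathcal G\to\mathcal B$ is a bijection.

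**From paths to curves.** Let $X$ be a graph path and write $M_t=M^X_t$. By (5) and symmetry, $M_t(-\lambda)^\top M_t(\lambda)$ is constant in $t$. A solution of $\dot z=\lambda\dot Xz$ satisfies $\frac d{dt}|z|^2=2\operatorname{Re}\lambda\;z^*\dot Xz$. Hence $M_t\in\mathcal G$. Moreover $\pi(M_t)=X_t$, so the left half of (7) follows from Lemma A.1.

For $x>0$, the matrix $E_\tau=\Lambda^k(M_\tau M_s^{-1})(x)$ solves $\dot E=x\dot X^{[k]}E$ with $E_s=I$. Consequently
$$\|E_t\|\le\exp\Big(x\int_s^tS_k(\operatorname{spec}\dot X_\tau)\,d\tau\Big),$$
with equality for $k=n$. By (1) and (2), this is the right half of (7). Taking norms in (7) gives
$$|X_t-X_s|\le\rho(M_s,M_t)\le\int_s^t|\dot X_\tau|\,d\tau.$$
Thus $t\mapsto M_t$ is Lipschitz, and summing over partitions shows that its length is $\ell(X)$.

**From curves to paths.** By Lemma A.1, $\pi$ is $1$-Lipschitz. The same lemma shows that, for fixed $\lambda$ and as $\rho(N,\tilde N)\to0$,
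$$\tilde N(\lambda)-N(\lambda)=\Big(\lambda\big(\pi(\tilde N)-\pi(N)\big)+O\big(\rho(N,\tilde N)^2\big)\Big)N(\lambda),\tag{9}$$
uniformly in $N,\tilde N\in\mathcal G$. It also shows that $N(\lambda)$ is bounded on bounded subsets of $\mathcal G$.

Let $N_t$ be a Lipschitz curve with $N_0=I$. Then $X_t=\pi(N_t)$ is a graph path. By (9), $t\mapsto N_t(\lambda)$ is Lipschitz and satisfies (5) wherever $X$ is differentiable. Hence $N_t=M^X_t$, and the two constructions are mutually inverse.

The last assertions of the theorem follow because $\mathcal B$ is geodesic and $\rho$ is invariant under right multiplication. ∎

## Appendix B: Proof of Theorem 2

Formula (6) gives (b)⇒(a). Taking $d=1$ and $W=\lambda\in\mathbb R$ gives (a)⇒(b).

**(b)⇒(c).** Let $s\mapsto N(s,t)$ be the constant-speed geodesic from $M^X_t$ to $M^Y_t$. Its speed is at most $\ell(X)+\ell(Y)$, and (3) gives
$$\rho(N(s,t),N(s,t'))\le(1-s)\rho(M^X_t,M^X_{t'})+s\rho(M^Y_t,M^Y_{t'}).$$
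So $N$ is Lipschitz, with $N(s,0)=I$ and $N(s,1)=M^X$. The map $\Phi=\pi\circ N$ is Lipschitz, has the required boundary values, and satisfies the length bound.

Let $G(s,t)$ be the invertible matrix obtained by evaluating $N(s,t)$ at $\lambda=1$. By (9), $G$ is Lipschitz and
$$\partial_sG=(\partial_s\Phi)G,\qquad\partial_tG=(\partial_t\Phi)G$$
almost everywhere. Any Lipschitz $\Phi$ and $G$ satisfy the distributional identity
$$\partial_s\big((\partial_t\Phi)G\big)-\partial_t\big((\partial_s\Phi)G\big)=\partial_t\Phi\,\partial_sG-\partial_s\Phi\,\partial_tG.$$
Indeed, it holds for smooth $\Phi$ and passes to the limit under mollification. In our case the left side is $\partial_s\partial_tG-\partial_t\partial_sG=0$, and the right side is $[\partial_t\Phi,\partial_s\Phi]G$. The commutator therefore vanishes almost everywhere.

**(c)⇒(b).** Extend $\Phi$ to $\mathbb R^2$ by clamping both arguments to $[0,1]$. Outside the square one partial derivative vanishes, so commutation persists. Let $\Phi^\epsilon$ be a mollification at scale $\epsilon<1/2$. Its first derivatives are uniformly bounded and converge almost everywhere. Hence
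$$C^\epsilon=[\partial_t\Phi^\epsilon,\partial_s\Phi^\epsilon]\to0\quad\text{in }L^1([-1,2]^2).$$
Also $\partial_s\Phi^\epsilon=0$ on the lines $t=-1$ and $t=2$.

Fix an imaginary $\lambda$, and let $G$ be the unitary solution of $\partial_tG=\lambda(\partial_t\Phi^\epsilon)G$ with $G(s,-1)=I$. The matrix $E=\partial_sG-\lambda(\partial_s\Phi^\epsilon)G$ vanishes at $t=-1$ and equals $\partial_sG$ at $t=2$. Differentiation gives $\partial_t(G^{-1}E)=\lambda^2G^{-1}C^\epsilon G$. Therefore
$$\|G(2,2)-G(-1,2)\|\le|\lambda|^2\iint_{[-1,2]^2}\|C^\epsilon\|\longrightarrow0.$$
The paths $\Phi^\epsilon(-1,\cdot)$ and $\Phi^\epsilon(2,\cdot)$ are mollifications of $X$ and $Y$, so their derivatives converge in $L^1$. The left side thus tends to $\|M^Y(\lambda)-M^X(\lambda)\|$. Two entire functions that agree on the imaginary axis are equal. ∎

## Appendix C: Proof of Theorem 3

**Lemma C.1.** *Suppose that $\delta(g)=\alpha$, $\delta(g')=\beta$ and $g'g=D(\alpha+\beta)$. Then $g\in\Gamma D(\alpha)$.*

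*Proof.* For any $f\in GL_n(K)$ and any $n\times m$ matrix $E$ of rank $m$, the Smith form of $f$ gives
$$h(\Lambda^m(fE))\ge h(\Lambda^mE)+\sum_{j>n-m}\delta_j(f).\tag{10}$$
Fix $i$, put $m=n-i+1$, and let $E$ have columns $e_i,\dots,e_n$. Write $gE=U\binom{D(\gamma)}{0}V$ in Smith form. Applying (10) to $g'$ and $gE$ yields
$$\gamma_1+\dots+\gamma_m=h(\Lambda^m(gE))\le\sum_{j\ge i}(\alpha_j+\beta_j)-\sum_{j\ge i}\beta_j=\sum_{j\ge i}\alpha_j.$$
If $m>1$, let $E'$ consist of the last $m-1$ columns of $EV^{-1}$. Then $h(\Lambda^{m-1}E')=0$, and (10) yields
$$\gamma_2+\dots+\gamma_m=h(\Lambda^{m-1}(gE'))\ge\sum_{j>i}\alpha_j.$$
In every case, $h(ge_i)\le h(gE)=\gamma_1\le\alpha_i$. So $gD(-\alpha)$ has entries in $\mathcal O$. Its determinant has $h=0$, and it therefore lies in $\Gamma$. ∎

Write $M=UD(\delta(M))V$ with $U,V\in\Gamma$, and put $u(t)=\int_0^t\mu$. Let $N_t$ be the element of $\mathcal G$ in the coset $\Gamma D(u(t))V$.

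**Existence.** We have $N_0=I$ and $N_1=M$. For $s\le t$, the vector $u(t)-u(s)$ lies in $\mathcal C$, so
$$\delta(N_tN_s^{-1})=u(t)-u(s).$$
The curve $N$ is therefore Lipschitz, and Theorem 1 gives a graph path $Y$ with $M^Y_t=N_t$. By (7),
$$\operatorname{spec}(Y_t-Y_s)\prec\int_s^t\mu\prec\int_s^t\operatorname{spec}\dot Y.$$
Divide by $t-s$ and let $t\downarrow s$. Lebesgue differentiation gives $\operatorname{spec}\dot Y_s\prec\mu(s)\prec\operatorname{spec}\dot Y_s$ for almost every $s$, which is equality.

**Uniqueness.** Let $Y$ be any path with the stated properties, and fix $t$. Put $g=M^Y_tV^{-1}$ and $g'=U^{-1}M(M^Y_t)^{-1}$, so that $g'g=D(u(1))$. By (7) and (2),
$$\delta(g)\prec u(t),\qquad\delta(g')\prec u(1)-u(t),\qquad u(1)\prec\delta(g)+\delta(g').$$
Comparing partial sums shows that all three are equalities. Lemma C.1 gives $M^Y_t\in\Gamma D(u(t))V$. Hence $M^Y_t=N_t$ and $Y_t=\pi(N_t)$.

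**The shortest path.** For $\mu\equiv\delta(M)$, the length of $Y$ is $|\delta(M)|=\rho(I,M)$. By Theorem 1, shortest paths correspond to monotone parametrisations of the unique geodesic from $I$ to $M$. ∎

## Appendix D: Proof of Theorem 4

**(i)** Fix an index $k$ with a positive gap, and take $\eta>0$ with $2\eta\le\min_t(\mu_k-\mu_{k+1})$. The matrix $B_t=\dot X_t^{[k]}$ has the simple top eigenvalue $b_t=S_k(\mu(t))$, and its other eigenvalues are at most $b_t-2\eta$. Let $R_t$ act as $+1$ on the top eigenline and as $-1$ on its orthogonal complement. Then $R$ is continuous and
$$BR+RB-2(b-\eta)R\succeq2\eta I.$$
Choose a smooth symmetric $J_t$ so close to $R_t$ that
$$BJ+JB-2(b-\eta)J\succeq\eta I$$
and $z_0^\top J_0z_0>0$ for some vector $z_0$.

For real $x>\eta^{-1}\max\|\dot J\|$, put $z_t=\Lambda^kM^X_t(x)z_0$ and $Q_t=z_t^\top J_tz_t$. Then
$$\dot Q=z^\top\big(x(BJ+JB)+\dot J\big)z\ge2x(b-\eta)Q.$$
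It follows that $\|J_1\|\,|z_1|^2\ge Q_0\exp\big(2x\int_0^1(b-\eta)\big)$. Letting $x\to\infty$ and then $\eta\to0$ gives $S_k(\delta(M^X))\ge S_k(\int\mu)$. By (7), equality holds.

Equality also holds for $k=0$ and $k=n$. Between consecutive indices treated so far, $k\mapsto S_k(\int\mu)$ is affine, whereas $k\mapsto S_k(\delta(M^X))$ is concave. The latter is therefore at least the former, and (7) gives equality for every $k$.

**(ii)** Write $\dot X=O\operatorname{diag}(\mu)O^\top$ with $O(t)$ smooth and orthogonal. Put $u(s,t)=\int_0^t\mu+s\phi(t)$. For small $|s|$, the entries of $\partial_tu$ are strictly decreasing. For an antisymmetric matrix function $q(s,t)$, define the antisymmetric matrix $r$ by
$$r_{ij}=\frac{\phi_i-\phi_j}{\partial_tu_i-\partial_tu_j}\,q_{ij}\qquad(i\ne j).\tag{11}$$
Consider the $N$-wave system [16]
$$\partial_sq=\partial_tr+[q,r],\qquad q(0,\cdot)=O^\top\dot O.$$
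In the unknowns $q_{ij}$, $i<j$, this is a diagonal semilinear hyperbolic system. Its coefficients are smooth and vanish near $t=0$ and $t=1$. The standard local existence theorem, by characteristics, gives a smooth solution for small $|s|$.

The system is the compatibility condition for $\partial_tO=Oq$ and $\partial_sO=Or$. Hence $O(t)$ extends to a smooth orthogonal solution $O(s,t)$ of these equations. Relation (11) says that
$$[r,\operatorname{diag}\partial_tu]=[q,\operatorname{diag}\partial_su],$$
which is precisely the condition for the one-form $O\operatorname{diag}(du)O^\top$ to be closed. Let $\Phi$ be its primitive with $\Phi(0,\cdot)=X$.

Both partial derivatives of $\Phi$ are diagonal in the frame $O$, so they commute. Moreover, $\partial_s\Phi=O\operatorname{diag}(\phi)O^\top$ vanishes near $t=0$ and $t=1$. By Theorem 2, each $\Phi(s,\cdot)$ has signature $M^X$. Its spectrum is $\mu+s\dot\phi$, whose integral is $\delta(M^X)$ by (i). Theorem 3 identifies it with $X^s$. ∎
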